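# Beta-Sorted Portfolios with Unobserved Investor Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beta-sorted portfolios estimate the sample average of conditional expected returns, an object defined by an information set that the researcher does not see. We ask what the data can reveal about it. Holding every observable variable fixed, we let investors' information vary and characterize all joint limit laws of the data and the estimation error. The error must be a martingale that past data cannot predict and that is no more volatile than the observable innovation. There is no other restriction. We then show that the sort minimizes worst-case risk at every data-generating process: neither known factor dynamics, nor no-arbitrage restrictions, nor Stein shrinkage can improve on it. Without an untestable condition on investors' conditional variance, a nominal 95% interval has worst-case coverage of 90%, and the sharp critical value is 2.24. Finally, we derive the exact minimax risk under a bound on hidden predictability in Gaussian models. Under a bound on its total, the largest asymptotic gain over the sort equals the Gaussian distortion–rate function.

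## 1 Introduction

Sorting assets on estimated factor exposures is a standard way to measure the compensation for risk. Cattaneo, Crump, Feng, and Wang (2026, henceforth CCFW) put the procedure on a formal footing. They show that it estimates the sample average of conditional expected returns (SACER), and they recommend this target because inference on it requires no model of factor dynamics.

The SACER is defined relative to an economy-wide information set, which may contain variables that are never recorded. Two economies can therefore generate the same returns, factors, and betas, path by path, and have different SACERs. The difference is of order $T^{-1/2}$. It does not affect consistency, but it is as large as the standard error. What, then, can the data say about the SACER? Could a researcher who knew the entire distribution of the data do better than the sort? Is the usual confidence interval valid whatever investors know?

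Our main result characterizes every joint limit law of two processes: the cumulative factor innovation seen by the researcher and the cumulative error made in estimating expected returns. When investors' additional information has vanishing predictive $R^2$, the error can be any Brownian motion whose future is independent of the joint past. It can equal the observable innovation, equal its negative, or be independent of the whole sample. When their information is unrestricted, the error can also slow down in any nonanticipating way.

The characterization settles the question of efficiency. For every data-generating process satisfying our assumptions, there is an information structure under which the risk of any estimator equals that of the sort plus its mean squared distance from the sort. The $R^2$ needed for this may vanish at any rate slower than $1/T$. The result covers estimators that use the true betas, the true factor dynamics, or shrinkage across many factors.

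It also affects inference. CCFW assume that the time average of investors' conditional variance has a nonrandom limit. No data can verify this assumption, and without it the noncoverage probability can double. We give the critical value that restores coverage and show that it is sharp.

Finally, we ask what a researcher gains by bounding how much more investors know. For Gaussian innovations we solve the minimax problem exactly, in finite samples and over all estimators. The optimal rule operates in real time and gives less weight to early returns, although the target weights all dates equally.

That investors know more than econometricians is the concern of Hansen and Richard (1987). That persistent expected returns can hide behind serially uncorrelated returns is also well understood; see Pástor and Stambaugh (2009) and, on nonfundamental representations, Lippi and Reichlin (1994). These papers do not characterize what can be learned about the realized average of expected returns. The device of ranging over all information structures follows Bergemann and Morris (2016). Lai, Gross, and Shen (2011) and Choe and Ramdas (2024) construct intervals for averages of conditional means under a given filtration, and Yap (2026) characterizes conservative quadratic variance estimators under heterogeneous means. The closest optimality result is due to Privault and Réveillac (2008). They show that a Gaussian process is a minimax estimator of its adapted drift, and they improve on it by Stein's method for deterministic drifts. Their worst case ranges over laws of the data. Ours holds at each law separately, does not require Gaussianity, and rules out such improvements.

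On the probabilistic side, our limit laws include the causal couplings of Lassalle (2018). Acciaio, Backhoff-Veraguas, and Zalashko (2020) show that the decomposition of a Brownian motion in an enlarged filtration yields such a coupling. We prove a converse: every causal coupling of two Brownian motions is a limit of enlargements, starting from any martingale array that satisfies our assumptions. Peng and Zhou (2020) study how adaptively chosen variances inflate rejection rates. Here the inflation occurs with no change in the data.

Proofs are in the Appendix. Limits are taken as $T\to\infty$, and the number of assets may depend on $T$. We write $\rightsquigarrow$ for weak convergence, $|\cdot|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the supremum norm on paths, and $\|\cdot\|_2$ for the $L^2$ norm.

## 2 Model setup

### 2.1 Modeling returns and information

Label the evaluation sample $t=1,\dots,T$, with the first-step burn-in period absorbed into date 0. Let $\mathcal G^0_t\subseteq\mathcal F^0_t$ be reference filtrations describing the aggregate history and the full history. Returns satisfy

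$$R_{it}=\alpha_t(\beta_{it})+\beta_{it}^\top f_t+\varepsilon_{it},\tag{2.1}$$

where $f_t\in\mathbb R^d$ is $\mathcal G^0_t$-measurable, $\alpha_t(\cdot)$ is $\mathcal G^0_{t-1}$-measurable, $\beta_{it}$ is $\mathcal F^0_{t-1}$-measurable, and $\varepsilon_{it}$ is $\mathcal F^0_t$-measurable. Define $x_t=f_t-\mathbb E[f_t\mid\mathcal G^0_{t-1}]$.

**Assumption 1 (DGP).**

(i) $\mathcal F^0_t$ and $\mathcal G^0_T$ are independent given $\mathcal G^0_t$, and $\mathbb E[\varepsilon_{it}\mid\mathcal F^0_{t-1}\vee\mathcal G^0_T]=0$.

(ii) $\mathbb E[|x_t|^4\mid\mathcal G^0_{t-1}]$ is bounded by a constant.

(iii) For a nonrandom positive definite $\Omega$ and each $u\in[0,1]$, $\;T^{-1}\sum_{t\le uT}\mathbb E[x_tx_t^\top\mid\mathcal G^0_{t-1}]\to_{\mathbb P}u\Omega$.

Part (i) says that asset-level variables carry no further news about aggregates. It is a distributional version of the conditional-mean restrictions in CCFW. Parts (ii) and (iii) allow non-Gaussian, conditionally heteroskedastic factors with arbitrary conditional means.

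An *information structure* is a filtration $\mathcal G=(\mathcal G_t)$, possibly on an extension of the probability space, such that $\mathcal G_t\supseteq\mathcal G^0_t$ and $\mathcal G_T$ is independent of $\mathcal F^0_T$ given $\mathcal G^0_T$. It adds signals about the aggregate economy and changes none of the variables in (2.1).

Put $\mathcal F_t=\mathcal F^0_t\vee\mathcal G_t$. By Assumption 1(i) and the chain rule for conditional independence, $\mathcal F^0_{t-1}$ and $\mathcal G_T$ are independent given $\mathcal G_{t-1}$. Hence $\mathbb E[f_t\mid\mathcal F_{t-1}]=\mathbb E[f_t\mid\mathcal G_{t-1}]$. Also, $\mathbb E[\varepsilon_{it}\mid\mathcal F^0_{t-1}\vee\mathcal G_T]=0$. Every information structure therefore satisfies the model equations of CCFW, with SACER

$$\bar\mu^{\mathcal G}(\beta)=\frac1T\sum_{t=1}^T\Big(\alpha_t(\beta)+\beta^\top\mathbb E[f_t\mid\mathcal G_{t-1}]\Big).$$

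We measure investors' advantage by

$$m_t=\mathbb E[x_t\mid\mathcal G_{t-1}],\qquad \Pi(\mathcal G)=\sum_{t=1}^T\mathbb E[m_t^\top\Omega^{-1}m_t].$$

With one factor, $\Pi/T$ is the $R^2$ with which investors predict the reference innovation.

An *estimator* is any $\mathcal F^0_T$-measurable random variable. It may use the true alphas and betas and the true distribution of the data.

### 2.2 Relation to the beta-sorted portfolio estimator

Let $\bar M(\beta)=T^{-1}\sum_t(\alpha_t(\beta)+\beta^\top f_t)$ and $\sigma^2=\beta^\top\Omega\beta$. Let $\widehat\mu(\beta)$ be the beta-sorted portfolio estimator and $\widehat\Sigma(\beta)$ an estimator of its variance.

**Assumption 2 (Sort).** At the fixed $\beta\ne0$ of interest, $\widehat\mu(\beta)=\bar M(\beta)+o_{\mathbb P}(T^{-1/2})$ and $T\widehat\Sigma(\beta)\ge\sigma^2-o_{\mathbb P}(1)$.

CCFW (Sections 4.2 and 4.3) give primitive conditions for these statements, for both their plug-in variance estimator and the Fama–MacBeth estimator. Their conditions need only hold for the reference filtrations, since Assumption 2 does not involve $\mathcal G$. The information structure enters only through

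$$\bar M(\beta)-\bar\mu^{\mathcal G}(\beta)=\frac1T\sum_{t=1}^T\beta^\top(x_t-m_t).\tag{2.2}$$

All results apply to a contrast $\sum_ka_k\bar\mu^{\mathcal G}(\beta_k)$ once $\beta$ is replaced by the net exposure $\sum_ka_k\beta_k$, provided it is nonzero. If it is zero, the contrast does not depend on $\mathcal G$.

### 2.3 An example

Let $d=1$, $\alpha_t=0$, and $f_t=\lambda+x_t$, where $x_t$ is i.i.d. standard normal and generates $\mathcal G^0$. Take an independent standard normal sequence $\eta_t$, and constants $\phi\in(0,1)$ and $r\in[0,1-\phi^2]$. Investors observe the stationary solution of

$$V_{t-1}=\sqrt r\,x_t+\phi V_t+\sqrt{1-r-\phi^2}\,\eta_t.$$

Read forward in time, this is an ordinary predictive system. The state $V_t$ is an AR(1) with coefficient $\phi$, and $\mathbb E[f_t\mid\mathcal G_{t-1}]=\lambda+\sqrt r\,V_{t-1}$. Summing the recursion and setting $\kappa=r/(1-\phi)$ gives

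$$\bar\mu^{\mathcal G}(1)=\lambda+\kappa(\bar f-\lambda)+\sqrt{\kappa(1+\phi-\kappa)}\;\bar\eta+O_{\mathbb P}(T^{-1}).$$

Take $\phi=0.99$. If $r=0$, the SACER is $\lambda$. If $r=1\%$, it is to first order the sample mean plus noise that is independent of the data. If $r=1.99\%$, it is about twice as far from $\lambda$ as the sample mean is. The data are the same in all three cases.

## 3 Identification of the SACER

We now describe everything that an information structure can do. Fix a $p\times d$ matrix $\mathsf A$ with $\mathsf A\Omega\mathsf A^\top=I_p$, and put $y_t=\mathsf Ax_t$ and $h_t=\mathsf Am_t$. Let $X_T$ and $Z_T$ be the piecewise linear processes on $[0,1]$ with

$$X_T(t/T)=\frac1{\sqrt T}\sum_{i\le t}y_i,\qquad Z_T(t/T)=\frac1{\sqrt T}\sum_{i\le t}(y_i-h_i).$$

For $\mathsf A=\beta^\top/\sigma$, equation (2.2) shows that $Z_T(1)$ is the standardized estimation error.

Consider laws of pairs $(W,Z)$ of continuous processes starting at zero, in which $W$ has the law of a standard Brownian motion. Define two classes, both with respect to the filtration generated by the pair:

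- $\mathcal L_0$ contains the laws under which $Z$ is a standard Brownian motion.
- For $p=1$, $\mathcal L$ contains the laws under which $Z$ is a martingale with $\langle Z\rangle_v-\langle Z\rangle_u\le v-u$ for all $u\le v$.

Neither class requires $W$ to be a martingale in that filtration.

**Theorem 3.1 (Identified set).** *Suppose Assumption 1 holds. Let $\pi_T\ge0$ satisfy $\pi_T\to\infty$ and $\pi_T=o(T)$.*

*(i) Over sequences of information structures with $\Pi\le\pi_T$, the set of limit points of the law of $(X_T,Z_T)$ is exactly $\mathcal L_0$.*

*(ii) If $p=1$, the set of limit points over all sequences of information structures is exactly $\mathcal L$.*

*(iii) In both cases, each law is attained by a sequence for which*

$$\big(X_T,\ \mathrm{Law}(Z_T\mid\mathcal F^0_T)\big)\rightsquigarrow\big(W,\ \mathrm{Law}(Z\mid W)\big).$$

The sets do not depend on the data-generating process. Nor does the set in part (i) depend on $\pi_T$: an $R^2$ of $(\log T)/T$ creates as much ambiguity as any vanishing $R^2$ can. Part (iii) is what yields lower bounds for estimation. It says that, given the limiting path $W$, no other feature of the panel is informative about the error.

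The restriction on the full-sample error has an explicit form.

**Corollary 3.2 (Full-sample error).** *Let $W$ be a standard Brownian motion. A pair $(W,U)$ has the law of $(W,Z(1))$ for some element of $\mathcal L_0$ if and only if $U\sim\mathcal N(0,I_p)$ and, for each $u\in[0,1]$, there is a random probability measure $\nu_u$ with*

$$\mathrm{Law}(U\mid W_{[0,u]})=\nu_u*\mathcal N\big(0,(1-u)I_p\big).$$

Thus the error can be $W(1)$, or $-W(1)$, or independent of $W$. It can be $\sqrt2\,(W(1)-W(1/2))$, a function of the second half of the sample. It cannot be a function of the first half.

**Remark 3.3 (Technical details on Theorem 3.1).** The difficulty is to move the error freely while leaving the law of the data unchanged. On short blocks, we combine Lévy's noncanonical Brownian motion (Jeulin and Yor, 1990), which conceals the increment of the error, with a bridge as in Kyle (1985), which steers the data to a prescribed value. We then replace the resulting drift by finitely many signals and carry them over to the discrete, non-Gaussian model.

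## 4 Estimation and inference

### 4.1 Efficiency of beta-sorted portfolios

Fix nonzero evaluation points $\beta_1,\dots,\beta_K$. Stack the corresponding values into vectors $\bar{\boldsymbol\mu}^{\mathcal G}$ and $\bar{\mathbf M}$, and let $\Sigma=[\beta_j^\top\Omega\beta_l]_{j,l}$.

**Theorem 4.1 (Efficiency).** *Suppose Assumption 1 holds. Uniformly over information structures, $T\,\mathbb E|\bar{\mathbf M}-\bar{\boldsymbol\mu}^{\mathcal G}|^2\le\operatorname{tr}\Sigma+o(1)$. For any $\pi_T$ as in Theorem 3.1, there is a single sequence $\mathcal G^*$ with $\Pi\le\pi_T$ under which the following hold.*

*(i) The conditional law of $\sqrt T(\bar{\mathbf M}-\bar{\boldsymbol\mu}^{\mathcal G^*})$ given $\mathcal F^0_T$ converges in probability to $\mathcal N(0,\Sigma)$.*

*(ii) Every estimator with $T\,\mathbb E|\tilde{\boldsymbol\mu}-\bar{\mathbf M}|^2=O(1)$ satisfies*

$$T\,\mathbb E|\tilde{\boldsymbol\mu}-\bar{\boldsymbol\mu}^{\mathcal G^*}|^2=\operatorname{tr}\Sigma+T\,\mathbb E|\tilde{\boldsymbol\mu}-\bar{\mathbf M}|^2+o(1).$$

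*(iii) Let $K=1$. If an interval with half-length $\ell_T\sigma/\sqrt T$ has asymptotic coverage at least $1-\alpha$, then $\liminf\mathbb E\ell_T\ge z_{1-\alpha/2}$, the standard normal quantile.*

By Assumption 2, the sort is first-order equivalent to $\bar{\mathbf M}$. It is therefore optimal against unknown investor information, although it uses only the assets in one portfolio. Any first-order departure from it raises worst-case risk. Part (iii) shows that the variance $\sigma^2/T$ cannot be reduced, even though it may exceed the variance that investors face.

The theorem holds at each data-generating process separately. This distinguishes the SACER from its population counterpart. For the population mean, restrictions on dynamics can give large gains in precision (Fama and French, 2002; Avdis and Wachter, 2017). For the SACER, the same corrections add noise under $\mathcal G^*$, even when the restrictions on observables are true.

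**Remark 4.2 (Shrinkage).** Let $\alpha_t=0$, let $f_t$ be i.i.d. $\mathcal N(0,I_d)$ with $d\ge3$, and take the unit vectors as evaluation points. The estimator of James and Stein (1961) differs from $\bar f$ by a normalized mean square of $d-2$. The limiting normalized risks are:

| Limit law in Theorem 3.1 | Sort | James–Stein |
|---|---|---|
| $Z=W$ | $d$ | $2$ |
| $Z$ independent of $W$ | $d$ | $2d-2$ |
| $Z=-W$ | $d$ | $4d-6$ |

The three rows have identical data. Shrinkage across factors, as in Jensen, Kelly, and Pedersen (2023), can be justified for population premia. Its justification for the SACER must come from an assumption about investors' information.

**Remark 4.3 (Heterogeneous investors).** Give two groups of investors conditionally independent copies of the signals in $\mathcal G^*$. Each group has vanishing $R^2$. Yet their SACERs differ by approximately $\mathcal N(0,2\sigma^2/T)$, which has twice the variance of either group's difference from the sort.

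### 4.2 Inference under arbitrary investor information

If $\Pi=o(T)$, Theorem 3.1(i) shows that normal critical values are correct. Otherwise they may fail. Define

$$G(c)=\mathbb P\Big(\sup_{0\le u\le1}|W(u)|\le c\Big)$$

for a scalar Brownian motion $W$.

**Theorem 4.4 (Sharp coverage).** *Suppose Assumptions 1 and 2 hold, and fix $c>0$.*

*(i) The worst-case coverage of the sort satisfies*

$$\lim_{T\to\infty}\ \inf_{\mathcal G}\ \mathbb P\big(|\widehat\mu(\beta)-\bar\mu^{\mathcal G}(\beta)|\le c\sigma/\sqrt T\big)=G(c).$$

*The feasible interval $\widehat\mu(\beta)\pm c\,\widehat\Sigma(\beta)^{1/2}$ has coverage at least $G(c)-o(1)$, uniformly in $\mathcal G$.*

*(ii) Let $\tilde\mu$ be any estimator within $o_{\mathbb P}(T^{-1/2})$ of a $\mathcal G^0_T$-measurable variable. The worst-case coverage of $\tilde\mu\pm c\sigma/\sqrt T$ is at most $G(c)+o(1)$.*

At conventional levels, $1-G(c)$ is almost exactly twice the two-sided normal tail probability:

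| Nominal level | Normal critical value | Worst-case coverage | Robust critical value |
|---|---|---|---|
| 90% | 1.645 | 80% | 1.960 |
| 95% | 1.960 | 90% | 2.241 |
| 99% | 2.576 | 98% | 2.807 |

Better-informed investors face less uncertainty, so one might expect their information only to make the interval more conservative. This fails when the quality of their information depends on past surprises. In the worst case, investors acquire foresight once their cumulative surprise leaves the interval, and the error then stays outside.

Such a structure violates the CCFW condition that average conditional variance has a nonrandom limit, so their theorem is not contradicted. But it exists for every data-generating process, including i.i.d. Gaussian factors. The condition therefore cannot be checked, and the robust critical value is the cost of dropping it.

## 5 Extensions: bounded hidden predictability

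A researcher may be willing to bound investors' advantage. We now compute what such a bound is worth.

**Assumption 3 (Gaussian innovations).** Given $\mathcal G^0_{t-1}$, $x_t\sim\mathcal N(0,\Omega)$.

### 5.1 A bound at each date

Take $\mathsf A=\beta^\top/\sigma$, so that $\mathbb Eh_t^2$ is investors' incremental $R^2$ at date $t$. Fix $\bar r\in(0,1]$. Starting from $\gamma_0=0$, define

$$\gamma_t=\max_{0\le r\le\bar r}\sqrt{1-r}\,\big(\gamma_{t-1}+\sqrt r\big),\qquad w_t=r_t+\gamma_{t-1}\sqrt{r_t},\tag{5.1}$$

where $r_t$ is the maximizer.

**Theorem 5.1 (Exact minimax risk).** *Suppose Assumptions 1 and 3 hold. For every $T$,*

$$\inf_{\tilde\mu}\ \sup_{\mathcal G:\ \max_t\mathbb Eh_t^2\le\bar r}\ \mathbb E\big(\tilde\mu-\bar\mu^{\mathcal G}(\beta)\big)^2=\frac{\sigma^2\gamma_T^2}{T^2},$$

*and the infimum is attained by*

$$\tilde\mu=\bar M(\beta)-\frac1T\sum_{t=1}^T(1-w_t)\,\beta^\top x_t.\tag{5.2}$$

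*If $\bar r=1$, then $\gamma_T^2=T-\log T+O(1)$. If $\bar r=P/T$ for a fixed $P\ge2\log2$, then*

$$\frac{\gamma_T^2}{T}\to1-\frac{2\log2-1}{P}.$$

The sort corresponds to $\gamma_T^2=T$. With no bound, complete knowledge of the distribution of the data removes the noise of only about $\log T$ observations. A small bound $\bar r$ removes the noise of about $0.39/\bar r$ observations.

The weights do not depend on $T$, so earlier terms are never revised as data arrive. For small $\bar r$,

$$w_t\approx\min\{1,\ 2(1-e^{-\bar rt/2})\}.$$

The rule relies on the reference forecast at first and on realized returns later.

**Remark 5.2 (Implementation).** The upper bound uses only $\mathbb Ey_t^2=1$ and $\mathbb Eh_t^2\le\bar r$. It remains valid without Gaussianity, and when $x_t$ is the error of any real-time forecast with constant mean square, provided $\bar r$ bounds investors' advantage over that forecast. Under Assumption 2, replacing $\bar M$ by $\widehat\mu$ changes (5.2) by $o_{\mathbb P}(T^{-1/2})$.

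### 5.2 A bound on total predictability

Return to $K$ evaluation points, and let $\lambda_1,\lambda_2,\dots$ be the positive eigenvalues of $\Sigma$.

**Theorem 5.3 (Total predictability).** *Suppose Assumptions 1 and 3 hold. Fix $P>0$, and let $\theta$ solve $\sum_i(\log(\lambda_i/\theta))_+=P$. Then*

$$\lim_{T\to\infty}\ \inf_{\tilde{\boldsymbol\mu}}\ \sup_{\mathcal G:\ \Pi\le P}\ T\,\mathbb E|\tilde{\boldsymbol\mu}-\bar{\boldsymbol\mu}^{\mathcal G}|^2=\sum_i(\lambda_i-\theta)_+.$$

The gain over the sort is $\sum_i\min\{\lambda_i,\theta\}$. This is the distortion–rate function of $\mathcal N(0,\Sigma)$ at $P/2$ nats (Cover and Thomas, 2006, Chapter 10).

For one evaluation point, the minimax risk relative to the sort is $1-e^{-P}$. For comparison, an unknown constant mean $\mu$ with $T\mu^2/\sigma^2\le P$ can be estimated by linear shrinkage with relative risk $P/(1+P)$. The value of the bound thus decays exponentially in $P$ for the SACER, and no faster than $1/(1+P)$ for a constant mean.

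The least favorable structures in both theorems use the recursion of the Schalkwijk and Kailath (1966) feedback code. The hidden expected return is proportional to the part of one fixed variable that the data have not yet revealed. The learning model of Lewellen and Shanken (2002) has the same feature.

## 6 Empirical illustration

CCFW estimate a high-minus-low SACER contrast for a business-credit factor over 540 months. Their intervals are centered at $-0.55$ percentage points per month. Applying Theorem 4.4 to their reported standard errors gives:

| Variance estimator | SE | Reported 90% interval | Robust 90% interval |
|---|---|---|---|
| Plug-in with jackknife | 0.304 | $[-1.05,-0.05]$ | $[-1.15,\ 0.05]$ |
| Modified Fama–MacBeth | 0.285 | $[-1.02,-0.08]$ | $[-1.11,\ 0.01]$ |
| Factor component only | 0.234 | $[-0.93,-0.17]$ | $[-1.01,-0.09]$ |

With the first two standard errors, the robust interval contains zero. The worst case requires substantial foresight over part of the sample, and a reader who rules this out can keep the reported intervals.

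Point estimation leaves little room for improvement. With $T=540$ and $\bar r=1\%$, recursion (5.1) gives $\gamma_T^2/T\approx0.92$. In the Gaussian model, no estimator lowers the worst-case mean squared error by more than about 8%.

## 7 Conclusion

The SACER depends on investors' information at the same order as its standard error. We have characterized this dependence exactly. It makes the beta-sorted portfolio estimator optimal at every data-generating process, and it leaves only a small gain from bounds on hidden predictability. It also shows that normal critical values rest on an assumption about investors that returns cannot verify. Replacing 1.96 by 2.24 removes that assumption. Under unrestricted information, our characterization concerns one contrast at a time, and the joint problem for several contrasts remains open.

# Appendix

## A Identification

### A.1 Setup and preliminary results

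Write $\Xi_t=\mathbb E[y_ty_t^\top\mid\mathcal G^0_{t-1}]$, and let $\bar C$ bound its operator norm. By Assumption 1, $T^{-1}\sum_{t\le uT}\Xi_t\to uI_p$ uniformly in $u$, in $L^1$. The martingale functional central limit theorem gives $X_T\rightsquigarrow W$.

Under any information structure, $e_t=y_t-h_t$ is a martingale difference with $\mathbb E|e_t|^4\le16\,\mathbb E|y_t|^4$. By Burkholder's inequality, a sum of $n$ consecutive terms has fourth moment $O(n^2)$. Hence $(X_T,Z_T)$ is tight, and $\|X_T\|_\infty$ and $\|Z_T\|_\infty$ have bounded fourth moments, uniformly in $\mathcal G$.

We metrize laws on path space by the Wasserstein distance for $\|\cdot\|_\infty\wedge1$, denoted $\mathrm{dist}$. For random paths $Y,Y'$ and any $\sigma$-field $\mathcal A$,

$$\mathbb E\,\mathrm{dist}\big(\mathrm{Law}(Y\mid\mathcal A),\mathrm{Law}(Y'\mid\mathcal A)\big)\le\mathbb E\big[\|Y-Y'\|_\infty\wedge1\big].\tag{A.1}$$

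A *Brownian design* consists of a filtration $(\mathcal H_u)_{u\le1}$ and two further ingredients:

- An adapted process $W$ that has the Wiener law and satisfies $W=B+\int_0^\cdot a\,du$. Here $B$ is an $\mathcal H$-Brownian motion, and $a$ is progressive with $\mathbb E\int_0^1|a|\,du<\infty$.
- A $\{0,1\}$-valued step process $I$ on a finite nonrandom grid, whose value on each interval is measurable at the left endpoint.

Its *output* is $Y=\int_0^\cdot I\,dB$.

**Lemma A.1 (Finite signals).** *Let $\xi$ take finitely many values, and suppose $Q_s=\mathbb P(\xi=s\mid\mathcal F^0_T)$ is $\mathcal G^0_T$-measurable and at least $\eta>0$. Then, on $\{\xi=s\}$,*

$$\mathbb E[x_t\mid\mathcal G^0_{t-1},\xi]=\frac{\mathbb E[x_tQ_s\mid\mathcal G^0_{t-1}]}{\mathbb E[Q_s\mid\mathcal G^0_{t-1}]},$$

*and $\sum_t\mathbb E\big|\mathbb E[x_t\mid\mathcal G^0_{t-1},\xi]\big|^2\le C/\eta$, where $C$ does not depend on $T$.*

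**Lemma A.2 (Approximation).** *For each law in $\mathcal L_0$ or $\mathcal L$, there are Brownian designs with*

$$(W^N,\mathrm{Law}(Y^N\mid W^N))\rightsquigarrow(W,\mathrm{Law}(Z\mid W)).$$

*For a law in $\mathcal L_0$, they can be chosen with $I\equiv1$.*

**Lemma A.3 (Transfer).** *For each Brownian design, there are information structures with*

$$(X_T,\mathrm{Law}(Z_T\mid\mathcal F^0_T))\rightsquigarrow(W,\mathrm{Law}(Y\mid W)).$$

*If $I\equiv1$, they can be chosen with $\Pi\le\pi_T$.*

### A.2 Proof of Lemma A.1

The formula is Bayes' rule. Put $Q_{s,t}=\mathbb E[Q_s\mid\mathcal G^0_t]$. The numerator equals $\mathbb E[x_t(Q_{s,t}-Q_{s,t-1})\mid\mathcal G^0_{t-1}]$. By the conditional Cauchy–Schwarz inequality, the sum in the lemma is at most

$$\frac C\eta\sum_s\sum_t\mathbb E(Q_{s,t}-Q_{s,t-1})^2\le\frac C\eta\sum_s\mathbb EQ_s^2\le\frac C\eta.\qquad\square$$

### A.3 Proof of Lemma A.2

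Let $N$ be a power of two, $\delta=1/N$, $u_j=j\delta$, and $\Delta_j=W(u_j)-W(u_{j-1})$. For a law in $\mathcal L_0$, read $\langle Z\rangle_u$ as $u$ and apply the construction to vectors.

*Step 1: A skeleton in which the data are known one block ahead.* Continue $Z$ beyond time 1 by an independent Brownian motion. Let $\mathcal A_u$ be the augmented filtration of $(W,Z)$, and let $\tau_s=\inf\{u:\langle Z\rangle_u>s\}$. By the Dambis–Dubins–Schwarz theorem (Karatzas and Shreve, 1991, Theorem 3.4.6), $\Gamma(s)=Z(\tau_s)$ is a Brownian motion for $\mathcal B_s=\mathcal A_{\tau_s}$, and $Z(u)=\Gamma(\langle Z\rangle_u)$. Since $\{\langle Z\rangle_u\le s\}=\{u\le\tau_s\}$, each $\langle Z\rangle_u$ is a $\mathcal B$-stopping time and $\mathcal A_u\subseteq\mathcal B_{\langle Z\rangle_u}$.

Define the $\mathcal B$-stopping times $c_j=\delta\big(\lceil\langle Z\rangle_{u_j}/\delta\rceil+1\big)$. Because $\langle Z\rangle$ is nondecreasing and 1-Lipschitz,

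$$I_j:=(c_j-c_{j-1})/\delta\in\{0,1\},\qquad\langle Z\rangle_{u_{j+1}}\le c_j\le\langle Z\rangle_{u_j}+2\delta.$$

In particular, $\mathcal A_{u_j}\subseteq\mathcal B_{c_{j-1}}$. Take new independent $\mathcal N(0,\delta I_p)$ variables $\zeta'_j$, and set

$$\zeta_j=\Gamma(c_j)-\Gamma(c_{j-1})+(1-I_j)\zeta'_j,\qquad\mathcal K_j=\mathcal B_{c_j}\vee\sigma(\zeta'_1,\dots,\zeta'_j).$$

Then $\Delta_j$ and $I_j$ are $\mathcal K_{j-1}$-measurable, and $\zeta_j$ is $\mathcal K_j$-measurable. By the strong Markov property, $\zeta_j$ is $\mathcal N(0,\delta I_p)$ and independent of $\mathcal K_{j-1}$. Moreover, $\sum_{i\le j}I_i\zeta_i=\Gamma(c_j)-\Gamma(\delta)$. Continuity of $\Gamma$ gives

$$\max_{j\le N}\Big|\sum_{i\le j}I_i\zeta_i-Z(u_j)\Big|\to_{\mathbb P}0.\tag{A.2}$$

For a law in $\mathcal L_0$, every $I_j$ equals one.

*Step 2: Filling in a block.* Let $b^1,\dots,b^N$ be independent Brownian bridges on $[0,\delta]$, independent of everything above. Then $B^j(u)=u\zeta_j/\delta+b^j(u)$ is a Brownian motion on $[0,\delta]$. Define

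$$\tilde B^j(u)=B^j(u)-\int_0^u\frac{B^j(s)}s\,ds,\qquad\tilde b^j(u)=(\delta-u)\int_0^u\frac{d\tilde B^j(s)}{\delta-s}.$$

For $u\le v$, each coordinate of $\tilde B^j$ has covariance

$$u-\big(u+u\log(v/u)\big)-u+\big(2u+u\log(v/u)\big)=u.$$

Thus $\tilde B^j$ has the Wiener law. Consequently $\tilde b^j$ is a Brownian bridge and satisfies $d\tilde b^j=d\tilde B^j-\tilde b^j\,du/(\delta-u)$.

The map $B^j\mapsto\tilde B^j$ annihilates linear functions, so $\tilde b^j$ is a function of $b^j$ alone. The bridges $\tilde b^j$ are therefore mutually independent and independent of $(W,Z)$. Also,

$$\frac{u\Delta_j}\delta+\tilde b^j(u)=B^j(u)+\int_0^u\Big(\frac{\Delta_j}\delta-\frac{B^j(s)}s-\frac{\tilde b^j(s)}{\delta-s}\Big)ds.\tag{A.3}$$

For fixed $\delta$, the expected norm of the integrand is $O(1+s^{-1/2}+(\delta-s)^{-1/2})$, which is integrable.

*Step 3: The design.* Concatenate the left sides of (A.3) to form $W^N$, and concatenate the $B^j$ to form $B$. For $u\in[u_{j-1},u_j)$, let $\mathcal H_u$ be generated by $\mathcal K_{j-1}$, by $b^1,\dots,b^{j-1}$, and by $B^j$ up to time $u-u_{j-1}$. Let $\mathcal H_1$ contain everything. Then $B$ is an $\mathcal H$-Brownian motion, and $W^N$ and the drift in (A.3) are adapted. The process $W^N$ has the Wiener law, since it joins the grid values of $W$ by independent bridges. With $I=I_j$ on block $j$, this is a Brownian design.

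By (A.2) and path continuity, $\|Y^N-Z\|_\infty$ and $\|W^N-W\|_\infty$ tend to zero in probability. Finally,

$$\mathrm{Law}(Z\mid W^N)=\mathrm{Law}\big(Z\mid W(u_1),\dots,W(u_N)\big)\to\mathrm{Law}(Z\mid W)$$

almost surely, by martingale convergence. Apply (A.1). $\square$

### A.4 Proof of Lemma A.3

Fix $\epsilon>0$.

*Step 1: A finite signal.* Choose a grid $0=v_0<\dots<v_L=1$ refining that of $I$, and finitely valued $\mathcal H_{v_{l-1}}$-measurable vectors $a^l$, such that the step process $\tilde a$ equal to $a^l$ on $(v_{l-1},v_l]$ satisfies $\mathbb E\int_0^1|a-\tilde a|\,du\le\epsilon$. Let $I^l$ be the value of $I$ on that interval. Put $\xi_l=(a^1,I^1,\dots,a^l,I^l)$, and let $S_l$ be its finite range.

For a path $\omega$ and $s\in S_L$, define $\Psi(\omega,s)=\int_0^\cdot I\,(d\omega-\tilde a\,du)$, with $I$ and $\tilde a$ read from $s$. This is a finite sum and is continuous in $\omega$. By construction, $\mathbb E\|Y-\Psi(W,\xi_L)\|_\infty\le\epsilon$.

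For a square-integrable function $Q$ of $W$, martingale representation gives

$$Q(u):=\mathbb E[Q\mid W_{[0,u]}]=\mathbb EQ+\int_0^u\varphi_Q^\top dW.$$

For $s\in S_l$, define

$$N^s(Q)=\mathbb E\int_{v_{l-1}}^{v_l}\big|\varphi_Q(u)-a^l(s)Q(u)\big|\,du.$$

By the Itô isometry, this is a continuous seminorm on $L^2$.

Let $p_s=\mathbb P(\xi_l=s\mid W)$. Let $\psi$ be a simple process that is predictable for the filtration of $W$, is supported on $(v_{l-1},v_l]$, and satisfies $|\psi|\le1$. Since $B$ is an $\mathcal H$-martingale,

$$\mathbb E\int\psi^\top\varphi_{p_s}\,du=\mathbb E\Big[\mathbf 1\{\xi_l=s\}\int\psi^\top dW\Big]=\mathbb E\Big[\mathbf 1\{\xi_l=s\}\int\psi^\top a\,du\Big].$$

Likewise, $\mathbb E\int\psi^\top a^l(s)p_s(u)\,du=\mathbb E[\mathbf 1\{\xi_l=s\}\int\psi^\top\tilde a\,du]$. Subtract, take the supremum over $\psi$, and sum to obtain

$$\sum_l\sum_{s\in S_l}N^s(p_s)\le\epsilon.$$

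*Step 2: Continuous signal probabilities.* Approximate $(p_s)_{s\in S_L}$ in $L^2$ by continuous functions $q_s$ of the path that sum to one and are bounded below by some $\eta>0$. For $s\in S_l$, let $q_s$ be the sum over the extensions of $s$ in $S_L$. For a close enough approximation,

$$\sum_l\sum_{s\in S_l}N^s(q_s(W))\le2\epsilon,\qquad\sum_{s\in S_L}\mathbb E|q_s(W)-p_s|\le\epsilon.\tag{A.4}$$

Let $\Lambda(\omega)$ be the law that puts mass $q_s(\omega)$ on $\Psi(\omega,s)$ for $s\in S_L$. The map $\Lambda$ is continuous. By (A.1) and (A.4),

$$\mathbb E\,\mathrm{dist}\big(\Lambda(W),\mathrm{Law}(Y\mid W)\big)\le2\epsilon.\tag{A.5}$$

*Step 3: Discrete seminorms.* Let $D_l=\{t:\lceil v_{l-1}T\rceil<t\le\lceil v_lT\rceil\}$. For $s\in S_l$ and a square-integrable $\mathcal G^0_T$-measurable $Q$, define

$$N^s_T(Q)=\sum_{t\in D_l}\mathbb E\Big|T^{-1/2}\mathbb E[y_tQ\mid\mathcal G^0_{t-1}]-T^{-1}\Xi_t\,a^l(s)\,\mathbb E[Q\mid\mathcal G^0_{t-1}]\Big|.$$

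In the first term, $Q$ may be replaced by its date-$t$ martingale increment. The Cauchy–Schwarz inequality then gives $N^s_T(Q)\le C_s\|Q\|_2$, uniformly in $T$. We claim that, for every bounded continuous $q$,

$$\limsup_TN^s_T(q(X_T))\le\bar C\,N^s(q(W)).\tag{A.6}$$

Consider functionals

$$g(W)=g_0+\sum_ig_i(W)^\top\big(W(z_i)-W(z_{i-1})\big),$$

where $(z_i)$ is a finite grid on $[0,1]$ and $g_i$ is a bounded continuous function of the path up to $z_{i-1}$. These are dense in $L^2$ by martingale representation. Define

$$g^{(T)}=g_0+T^{-1/2}\sum_tg_{i(t)}(X_T)^\top y_t,$$

where $i(t)=i$ for $\lceil z_{i-1}T\rceil<t\le\lceil z_iT\rceil$. The coefficients are predictable. Hence $\mathbb E[g^{(T)}\mid\mathcal G^0_{t-1}]$ is the corresponding partial sum, and

$$\mathbb E[y_tg^{(T)}\mid\mathcal G^0_{t-1}]=T^{-1/2}\Xi_t\,g_{i(t)}(X_T).$$

Weak convergence of $X_T$ and its fourth-moment bound now yield

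$$N^s_T(g^{(T)})\le\frac{\bar C}T\sum_{t\in D_l}\mathbb E\Big|g_{i(t)}(X_T)-a^l(s)\,\mathbb E[g^{(T)}\mid\mathcal G^0_{t-1}]\Big|\to\bar C\,N^s(g(W)).$$

They also yield $\|q(X_T)-g^{(T)}\|_2\to\|q(W)-g(W)\|_2$. Letting $g(W)\to q(W)$ in $L^2$ proves (A.6).

*Step 4: The information structure.* Given $\mathcal F^0_T$, draw $\xi_L$ with probabilities $q_s(X_T)$. This determines every $\xi_l$, $a^l$, and $I^l$. For $t\in D_l$, let $\mathcal G_{t-1}$ agree with

- $\mathcal G^0_{t-1}\vee\sigma(\xi_l)$ on $\{I^l=1\}$;
- $\mathcal G^0_{\max D_l}\vee\sigma(\xi_l)$ on $\{I^l=0\}$.

Put $\mathcal G_T=\mathcal G^0_T\vee\sigma(\xi_L)$. This is an information structure. For $t\in D_l$, we have $y_t-h_t=I^l(y_t-h'_t)$, where $h'_t=\mathbb E[y_t\mid\mathcal G^0_{t-1},\xi_l]$. By Lemma A.1, (A.4), and (A.6),

$$\sum_l\sum_{t\in D_l}\mathbb E\big|T^{-1/2}h'_t-T^{-1}\Xi_ta^l\big|=\sum_l\sum_{s\in S_l}N^s_T(q_s(X_T))\le2\bar C\epsilon+o(1).$$

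The partial sums of $\Xi_t/T$ converge uniformly. Rounding the grid costs at most a constant times $\max_t|y_t|/\sqrt T$, which vanishes in $L^1$. Therefore

$$\mathbb E\|Z_T-\Psi(X_T,\xi_L)\|_\infty\le2\bar C\epsilon+o(1).$$

The conditional law of $\Psi(X_T,\xi_L)$ given $\mathcal F^0_T$ is $\Lambda(X_T)$, and $(X_T,\Lambda(X_T))\rightsquigarrow(W,\Lambda(W))$. By (A.1) and (A.5), the required convergence holds up to an error of $2(1+\bar C)\epsilon$. If $I\equiv1$, Lemma A.1 applied to each $\xi_l$ bounds $\Pi$ by a constant depending on $\epsilon$.

Now let $\epsilon$ tend to zero slowly enough with $T$, using $\mathcal G=\mathcal G^0$ for finitely many initial $T$. This gives the convergence, and $\Pi\le\pi_T$ when $I\equiv1$. $\square$

### A.5 Proof of Theorem 3.1

*Step 1: Necessity.* Let $(W,Z)$ be a limit point. Fix $u<v$, a unit vector $c$, and a bounded continuous $g\ge0$ that depends on the two paths up to time $u$. Then $g_T=g(X_T,Z_T)$ is $\mathcal G_{\lceil uT\rceil}$-measurable. With sums over $\lceil uT\rceil<t\le\lceil vT\rceil$, we have $\mathbb E[g_T\sum e_t]=0$ and

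$$\frac1T\mathbb E\Big[g_T\Big(\sum c^\top e_t\Big)^2\Big]=\frac1T\mathbb E\Big[g_T\sum(c^\top y_t)^2\Big]-\frac1T\mathbb E\Big[g_T\sum(c^\top h_t)^2\Big].$$

The variables $(c^\top y_t)^2-c^\top\Xi_tc$ are $\mathcal G^0$-martingale differences with bounded variance. Hence $T^{-1}\sum(c^\top y_t)^2\to v-u$ in $L^1$.

Pass to the limit using the fourth-moment bounds. It follows that $Z$ is a martingale and $(c^\top Z(u))^2-u$ is a supermartingale. Thus $\langle c^\top Z\rangle_u-u$ is nonincreasing, which for $p=1$ places the law in $\mathcal L$. If $\Pi=o(T)$, the last term in the display vanishes. Then $\langle c^\top Z\rangle_u=u$ for every $c$, and Lévy's characterization places the law in $\mathcal L_0$.

*Step 2: Sufficiency.* Lemmas A.2 and A.3 and a diagonal argument give part (iii). That convergence implies $(X_T,Z_T)\rightsquigarrow(W,Z)$, which completes parts (i) and (ii). $\square$

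### A.6 Proof of Corollary 3.2

For necessity, take $\nu_u=\mathrm{Law}(Z(u)\mid W_{[0,u]})$.

For sufficiency, note that Gaussian characteristic functions do not vanish, so Gaussian convolution factors can be cancelled. Thus $\nu_u$ is a measurable function of $W_{[0,u]}$, and $\nu_0$ is the point mass at zero. By the tower property,

$$\mathbb E[\nu_v\mid W_{[0,u]}]=\nu_u*\mathcal N\big(0,(v-u)I_p\big),\qquad u\le v.\tag{A.7}$$

Take a dyadic grid $(u_j)$. Let $P_j$ be the joint law of $W_{[0,u_j]}$ and a draw from $\nu_{u_j}$. Suppose $(W_{[0,u_{j-1}]},Z(u_{j-1}))$ has been constructed with law $P_{j-1}$. Continue $Z$ to time $u_j$ by a Brownian motion independent of everything so far. By (A.7), $(W_{[0,u_{j-1}]},Z(u_j))$ has the corresponding marginal of $P_j$. Draw the next segment of $W$ from its conditional law under $P_j$ given this pair.

At the end, $(W,Z(1))$ has the law of $(W,U)$, and both processes have the Wiener law. The increments of $Z$ after each grid point are independent of the joint past. These laws are tight as the grid is refined. Any limit retains the stated properties at every dyadic time, and hence at all times by continuity. It therefore belongs to $\mathcal L_0$. $\square$

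## B Estimation and inference

### B.1 Proof of Theorem 4.1

Take $\mathsf A=\Omega^{-1/2}$. For every $\mathcal G$,

$$\mathbb E[Z_T(1)Z_T(1)^\top]=\frac1T\sum_t\mathbb E[y_ty_t^\top-h_th_t^\top]\preceq\frac1T\sum_t\mathbb E\,\Xi_t\to I_d.$$

With (2.2), this proves the uniform bound.

Obtain $\mathcal G^*$ from Theorem 3.1(iii), with $Z$ a Brownian motion independent of $W$. The limiting conditional law is nonrandom, which gives (i).

Let $U_T=\sqrt T(\bar{\mathbf M}-\bar{\boldsymbol\mu}^{\mathcal G^*})$. Part (i), truncation, and bounded fourth moments give $\mathbb E[U_T\mid\mathcal F^0_T]\to0$ in $L^2$ and $\mathbb E|U_T|^2\to\operatorname{tr}\Sigma$. Expanding the square gives (ii).

For (iii), the conditional distribution function of $U_T/\sigma$ converges uniformly, in probability, to the normal distribution function $\Phi$. Coverage is therefore at most

$$\mathbb E[2\Phi(\ell_T)-1]+o(1)\le2\Phi(\mathbb E\ell_T)-1+o(1),$$

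by concavity of $\Phi$ on $[0,\infty)$. $\square$

### B.2 Proof of Theorem 4.4

Take $\mathsf A=\beta^\top/\sigma$.

*Step 1: Validity.* By Theorem 3.1(ii), every limit point satisfies $Z(1)=\Gamma(\langle Z\rangle_1)$ for a Brownian motion $\Gamma$, with $\langle Z\rangle_1\le1$. Hence $\mathbb P(|Z(1)|<c)\ge G(c)$. Apply the portmanteau theorem and Assumption 2 along a sequence of structures that approaches the infimum. Since $G$ is continuous, this gives both lower bounds in (i).

*Step 2: Sharpness.* It suffices to prove (ii), because $\bar M(\beta)$ is $\mathcal G^0_T$-measurable. Write

$$\sqrt T\big(\tilde\mu-\bar M(\beta)\big)/\sigma=g_T+o_{\mathbb P}(1),$$

with $g_T$ measurable with respect to $\mathcal G^0_T$. Fix $\epsilon\in(0,1)$, and take a finite $\epsilon$-net of $[-c-3\epsilon,c+3\epsilon]$ that contains the endpoints. With probability $1-\epsilon$, let $\xi$ be the net point nearest $g_T$. Otherwise draw $\xi$ uniformly from the net.

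Let $\mathcal G'_t=\mathcal G^0_t\vee\sigma(\xi)$, with error process $Z'_T$. By Lemma A.1, $\Pi(\mathcal G')=O(1)$. Repeat Step 1 of Section A.5 with test functions that also depend on $\xi$. In any limit of $(\xi,Z'_T)$, the second component is then a Brownian motion independent of the first.

Let $\tau$ be the first date $t\ge0$ with $|Z'_T(t/T)+\xi|>c+2\epsilon$, or infinity if there is none. Let $\mathcal G_t$ agree with $\mathcal G'_t$ on $\{\tau>t\}$ and with $\mathcal G'_T$ on $\{\tau\le t\}$. Under this structure, $Z_T$ is $Z'_T$ stopped at date $\tau$.

Suppose that $\xi$ is the nearest net point, that $\tau\le T$, and that the $o_{\mathbb P}(1)$ term is at most $\epsilon$ in absolute value. Then the interval misses the SACER. This includes the case $|g_T|>c+3\epsilon$, in which $\tau=0$. Coverage is therefore at most

$$\epsilon+\mathbb P\big(\|Z'_T+\xi\|_\infty\le c+2\epsilon\big)+o(1)\le\epsilon+G(c+2\epsilon)+o(1).$$

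The last step uses the portmanteau theorem and Anderson's (1955) inequality: shifting a centered Gaussian process cannot raise the probability of a symmetric convex set. Let $\epsilon\to0$. $\square$

## C Bounded hidden predictability

### C.1 Two bounds

Let $y_t$ be scalar.

For nonrandom weights $w_t\in[0,1]$, put $E_t=\sum_{i\le t}(w_iy_i-h_i)$ and $\rho_t=\|h_t\|_2$. Then

$$E_t=E_{t-1}-(1-w_t)h_t+w_t(y_t-h_t).$$

The last term is orthogonal to the others, and $\mathbb E(y_t-h_t)^2=1-\rho_t^2$. Hence

$$\|E_t\|_2^2\le\big(\|E_{t-1}\|_2+(1-w_t)\rho_t\big)^2+w_t^2(1-\rho_t^2).\tag{C.1}$$

Conversely, fix any $r_1,\dots,r_T\in[0,1)$. Let $V_T$ be standard normal and independent of $\mathcal F^0_T$, and define backward

$$V_{t-1}=\sqrt{r_t}\,y_t+\sqrt{1-r_t}\,V_t.$$

Put $\mathcal G_t=\mathcal G^0_t\vee\sigma(V_0)=\mathcal G^0_t\vee\sigma(V_t)$. Under Assumption 3, $(y_t,V_{t-1})$ is a pair of standard normals with correlation $\sqrt{r_t}$, jointly Gaussian and independent of $\mathcal G^0_{t-1}$. Thus $h_t=\sqrt{r_t}\,V_{t-1}$ and $\mathbb Eh_t^2=r_t$. Collecting the coefficient on $V_T$ gives

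$$\operatorname{Var}\Big(\sum_th_t\ \Big|\ \mathcal F^0_T\Big)=\Big(\sum_{t=1}^T\sqrt{r_t}\prod_{i=t}^T\sqrt{1-r_i}\Big)^2.\tag{C.2}$$

No estimator of $\sum_th_t$ has mean squared error below (C.2) under this structure.

### C.2 Proof of Theorem 5.1

By (2.2), the SACER equals an $\mathcal F^0_T$-measurable term plus $(\sigma/T)\sum_th_t$. The error of (5.2) is $\sigma E_T/T$.

*Step 1: Lower bound.* The derivative of $\sqrt{1-\rho^2}\,(\gamma_{t-1}+\rho)$ has the sign of $1-\gamma_{t-1}\rho-2\rho^2$. Hence $0<r_t\le1/2$ and

$$1-w_t-r_t\ge0,\quad\text{with equality if }r_t<\bar r.\tag{C.3}$$

Unrolling (5.1) shows that, for these $r_t$, (C.2) equals $\gamma_T^2$.

*Step 2: Upper bound.* Suppose $\|E_{t-1}\|_2\le\gamma_{t-1}$. By (C.1), $\|E_t\|_2^2\le F(\rho_t)$, where

$$F(\rho)=\big(\gamma_{t-1}+(1-w_t)\rho\big)^2+w_t^2(1-\rho^2).$$

Using $\gamma_{t-1}+(1-w_t)\sqrt{r_t}=(1-r_t)(\gamma_{t-1}+\sqrt{r_t})$, we obtain

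$$F(\sqrt{r_t})=\gamma_t^2,\qquad F'(\sqrt{r_t})=2\big(\gamma_{t-1}+\sqrt{r_t}\big)(1-w_t-r_t).$$

The function $F'$ is affine and $F'(0)\ge0$. By (C.3), $\sqrt{r_t}$ therefore maximizes $F$ on $[0,\sqrt{\bar r}]$. Induction gives $\|E_T\|_2\le\gamma_T$.

*Step 3: Expansions.* Squaring (5.1) gives

$$\gamma_t^2-\gamma_{t-1}^2=1-(1-w_t)^2-r_t.\tag{C.4}$$

If $\bar r=1$, then $1-w_t=r_t$ and $r_t\gamma_{t-1}^2=(1-2r_t)^2$. The increments in (C.4) are at least $1/4$, so $r_t=O(1/t)$. This gives $\gamma_t^2=t+O(\log t)$ and then $r_t=1/t+O(t^{-2}\log t)$. Summing (C.4) yields $\gamma_T^2=T-\log T+O(1)$.

If $\bar r=P/T$, put $\phi=\sqrt{1-\bar r}$. Since $\gamma_t$ is nondecreasing, the bound binds on an initial stretch of dates. There the recursion is linear and gives $w_t=(1+\phi)(1-\phi^t)$. The stretch lasts while this expression is at most $1-\bar r$. Afterward, $1-w_t=r_t\le\bar r$. Summing (C.4), for $P\ge2\log2$,

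$$\frac{\gamma_T^2}T\to1-\int_0^1\big(2e^{-Pu/2}-1\big)_+^2\,du=1-\frac{2\log2-1}P.\qquad\square$$

### C.3 Proof of Theorem 5.3

Choose an orthogonal matrix $O$ that diagonalizes $\Omega^{1/2}(\sum_j\beta_j\beta_j^\top)\Omega^{1/2}$, whose positive eigenvalues are the $\lambda_i$. Take $\mathsf A=O^\top\Omega^{-1/2}$. The problem becomes that of estimating $S_i=\sum_th_{it}$ under the loss $T^{-1}\sum_i\lambda_i(\tilde S_i-S_i)^2$. The constraint is $\sum_i\Pi_i\le P$, where $\Pi_i=\sum_t\mathbb Eh_{it}^2$. For a coordinate with $\lambda_i>\theta$, write

$$\vartheta=\theta/\lambda_i,\qquad t_0=T\vartheta/(1-\vartheta).$$

*Step 1: Lower bound.* Apply the construction leading to (C.2) independently in each such coordinate, with $r_t=1/(t+t_0)$. Add no signal about the other coordinates. Then $\Pi_i\le\log(1+T/t_0)=\log(\lambda_i/\theta)$, so $\Pi\le P$. The product in (C.2) telescopes, and

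$$\frac1T\operatorname{Var}(S_i\mid\mathcal F^0_T)=\frac1{T(T+t_0)}\Big(\sum_{t=1}^T\sqrt{\frac{t-1+t_0}{t+t_0}}\Big)^2\to1-\vartheta.$$

The limiting risk is therefore at least $\sum_i(\lambda_i-\theta)_+$.

*Step 2: Upper bound.* If $\lambda_i\le\theta$, take $\tilde S_i=0$. By the Cauchy–Schwarz inequality, this coordinate contributes at most $\lambda_i\Pi_i\le\theta\Pi_i$.

If $\lambda_i>\theta$, take $\tilde S_i=\sum_tw_ty_{it}$ with $w_t=t/(t+t_0)$. These weights satisfy $w_{t-1}+(1-w_t)^2/t_0\le w_t$. Applying the Cauchy–Schwarz inequality in (C.1) gives

$$\frac{\|E_t\|_2^2}{w_t}\le\frac{\|E_{t-1}\|_2^2}{w_{t-1}}+t_0\rho_t^2+w_t,$$

where the first term on the right is omitted when $t=1$. Sum over $t$, and use $w_T=1-\vartheta$ and $\sum_tw_t\le T+t_0\log\vartheta+1$. This yields

$$\frac{\lambda_i}T\|E_T\|_2^2\le\theta\Pi_i+\lambda_i-\theta-\theta\log(\lambda_i/\theta)+\frac{\lambda_i}T.$$

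Adding over coordinates bounds the risk by

$$\sum_i(\lambda_i-\theta)_++\theta(\Pi-P)+O(T^{-1}).$$

Since $\Pi\le P$, this matches the lower bound. $\square$
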